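\documentclass[a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsmath}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\F}{\mathcal F}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title{Gaussian tail bounds for the Mann-Kendall test\\ with partially tied observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extended Mann-Kendall test treats two observations as tied when they differ by at most a level $d$. Its normal $p$-value has been recommended only when the resulting partial ties are not too numerous. We ask how misleading this $p$-value can be, and prove that it never understates the exact permutation $p$-value by more than a factor $5.70$. This holds for every sample size, every $d$, every pattern of ties and every significance level. The result extends to any transitive rule for comparing observations, and for every intransitive rule it fails with any constant. We also determine the price of choosing $d$ to maximize the test statistic. Under the null hypothesis the maximum is at most $(1+o_p(1))\sqrt{2\log\log n}$, whatever the distribution of the data, and uniform errors attain this bound. We illustrate the tail bound on European blood donation data.
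\end{abstract}

\section{Introduction}

\subsection{Trend tests with a level of relevant difference}
In many monitoring studies a small difference between two measurements carries no meaning. Motivated by annual reports on blood donation, \citet{ncj} proposed to fix a \textit{level of relevant difference} ($LRD$) $d\ge0$ and to remove from the Mann-Kendall statistic all pairs that differ by at most $d$. The resulting \textit{partial ties} do not split the sample into groups, since an observation can be tied with two others that are not tied with each other.

A large $d$ can improve power, but it may leave only a few observations that matter, and then the statistic is far from normal even in a long series. On the basis of simulations at the $5\%$ level, those authors advise an effective sample size of at least 10. They also observe that conclusions can depend strongly on $d$. We ask what can be guaranteed without any such precaution: \textit{by what factor can partial ties make the normal $p$-value too small?} The question is most pressing at the very small levels used when many series are screened.

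\subsection{The extended Mann-Kendall test}
For observations $X_1,\dots,X_n$, listed in order of time, the extended statistic is
\[
S_d=\sum_{i<j}\sign(X_j-X_i)\,\mathbf 1_{\{|X_i-X_j|>d\}}.
\]
Let $u_i$ and $v_i$ be the numbers of observations that lie more than $d$ below and more than $d$ above $X_i$, respectively. The variance estimator and test statistic of \citet{ncj} are
\begin{equation}\label{eq:Vd}
V_d=\frac13\sum_i(u_i-v_i)^2+\frac13\sum_iu_i,\qquad T_d=\frac{S_d}{\sqrt{V_d}},
\end{equation}
where we put $0/0=0$. Throughout, the null hypothesis $H_0$ is that the observations are exchangeable, which includes the iid case. We write $Z$ for a standard normal variable, $\varphi$ for its density, $\Pb(x)=\P(Z\ge x)$ and $x_+=\max(x,0)$.

\subsection{Known tail bounds}
The model for our result is the theory of Student's statistic under symmetry, begun by \citet{efron} and \citet{eaton}. \citet{pin94} proved that a standardized sum of independent random signs has tail at most $(2e^3/9)\Pb(x)$. For martingales, \citet{pin06} obtained the constant
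\[
c_5=5!\,(e/5)^5=5.699\ldots,
\]
with a scale that is built from deterministic bounds on the increments and in general exceeds the standard deviation. We borrow from this work the strategy of comparing generalized moments, and the passage from moments to tails.

For the Mann-Kendall statistic, bounds with the exact variance have rested on product formulas. Without ties the statistic is a sum of independent discrete uniform variables. With ordinary ties its generating function is a $q$-multinomial coefficient, whose zeros lie on the unit circle \citep[see][]{hz}. This gives $\E e^{\lambda T_0}\le e^{\lambda^2/2}$ by the argument of \citet{newman}; see also \citet{bcg}. If the sample contains no three mutually untied observations, the same exponential bound for $T_d$ can be reduced to the two-sample case by the inequality of \citet{sssz} for triangle-free graphs. These arguments do not cover general partial ties.

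On the other hand, $S_d$ is a double-indexed permutation statistic, of the type introduced by \citet{daniels} and studied with Stein's method by \citet{fulman}. For double-indexed statistics, \citet{zou} prove Bernstein-type inequalities, and \citet{liu} prove Cram\'er-type moderate deviations. The former lose a constant factor in the exponent, and the latter apply in a restricted range. To our knowledge, no existing result bounds $\P(T_d\ge x)/\Pb(x)$ uniformly.

\subsection{Introducing monotone scores}
Our proof uses only one property of the $LRD$ rule. Let the observations take values in any measurable space. A \textit{score} is a measurable real function with $\psi(x,x')=-\psi(x',x)$; a positive value of $\psi(x,x')$ counts the step from $x$ to $x'$ as an increase. We call $\psi$ \textit{monotone} if
\begin{equation}\label{eq:M}
\psi(x,x')\,\{\psi(x,x'')-\psi(x',x'')\}\ge0\qquad\text{for all }x,x',x''.
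\end{equation}
There are two main examples.
\begin{itemize}
\item $\psi(x,x')=g(x'-x)$ with $g$ odd and non-decreasing. This includes the $LRD$ rule, and rules that discount small differences gradually.
\item $\psi(x,x')=\mathbf 1_{\{x\prec x'\}}-\mathbf 1_{\{x'\prec x\}}$ for a strict partial order $\prec$. Indeed, if $x\prec x'$, then everything above $x'$ is above $x$ and everything below $x$ is below $x'$. This includes observations with individual error intervals or detection limits, compared only when their intervals are disjoint, and vectors compared coordinatewise.
\end{itemize}
For any score we define, in agreement with Equation \eqref{eq:Vd},
\begin{equation}\label{eq:T}
S=\sum_{i<j}\psi(X_i,X_j),\quad
V=\frac13\sum_i\Big(\sum_j\psi(X_i,X_j)\Big)^2+\frac13\sum_{i<j}\psi(X_i,X_j)^2,\quad
T=\frac S{\sqrt V}.
\end{equation}
Our main result is that, for every monotone score and under $H_0$,
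\[
\P(T\ge x)\le c_5\,\Pb(x)\qquad\text{for all $n$ and all $x$.}
\]

Section 2 proves this, and shows that among scores with values in $\{-1,0,1\}$ a bound of this kind characterizes transitivity. Section 3 treats a value of $d$ chosen to maximize $|T_d|$. Section 4 returns to the blood donation data, and Section 5 discusses what remains open.

\section{Tails of $S$ and $T$ in the presence of partially tied observations}

Under $H_0$ we may fix the observed values $x_1,\dots,x_n$ and put them in a uniformly random order $\pi$. The matrix $A_{ab}=\psi(x_a,x_b)$ is antisymmetric, and for a monotone score it satisfies
\begin{equation}\label{eq:m}
m_{abc}:=A_{ab}(A_{ac}-A_{bc})\ge0\qquad\text{for all }a,b,c.
\end{equation}
We call any antisymmetric matrix satisfying \eqref{eq:m} \textit{monotone}. Unless stated otherwise, indices run over $\{1,\dots,n\}$ and may coincide. Define
\[
r_a=\sum_bA_{ab},\qquad S_A=\sum_{i<j}A_{\pi(i)\pi(j)},\qquad
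V_A=\frac13\sum_ar_a^2+\frac13\sum_{a<b}A_{ab}^2,
\]
and also
\[
w_a=\sum_bA_{ba}r_b,\qquad z_a=w_a+\tfrac12r_a^2 .
\]

We will remove one observation at a time. Let $A^{(a)}$ be the matrix with row and column $a$ deleted, which is again monotone. The deletion replaces $r_b$ by $r_b-A_{ba}$, so that
\begin{equation}\label{eq:drop}
V_A-V_{A^{(a)}}=\frac13\Big\{r_a^2+\sum_b(2r_bA_{ba}-A_{ba}^2)+\sum_bA_{ab}^2\Big\}=\frac23z_a .
\end{equation}
Moreover $\sum_aw_a=\sum_br_b^2$, and therefore
\begin{equation}\label{eq:balance}
3\sum_aw_a=2\sum_az_a .
\end{equation}
If observation $a$ comes first or last, it contributes $\pm r_a$ to the statistic and uses up an amount $\frac23z_a$ of the variance. With partial ties this amount can vary greatly with $a$, and it is not determined by $r_a$. Such fluctuations of the remaining variance tend to make tails heavier than normal. The main work is to control them, which is done in Lemma \ref{lem:key}.

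\subsection{Properties of monotone matrices}

\begin{lem}\label{lem:basic}
Let $A$ be monotone, let $k\in[0,1]^n$, and put $l_a=1-k_a$. Then:
\begin{enumerate}
\item[(i)] $w_c\ge\sum_aA_{ac}^2\ge0$ for every $c$;
\item[(ii)] $2r_c\,(Ak)_c\ge-w_c$ for every $c$;
\item[(iii)] $\sum_al_a\,(Al)_a\,(Ak)_a\ge0$;
\item[(iv)] $\sum_a(A\xi)_a^2\le\sum_az_a\xi_a^2$ for every $\xi\in\R^n$.
\end{enumerate}
\end{lem}
{\bf Proof:} Note that $m_{abc}=A_{ab}A_{ac}+A_{ba}A_{bc}=m_{bac}$. Summing over $a$ and $b$ gives
\begin{equation}\label{eq:wsum}
w_c=\frac12\sum_{a,b}m_{abc}.
\end{equation}
All terms are non-negative, and keeping those with $a=c$ or $b=c$ proves (i).

For (ii), put $u_c=\sum_a(A_{ac})_+$ and $v_c=\sum_b(A_{cb})_+$. Then $r_c=v_c-u_c$ and $-u_c\le(Ak)_c\le v_c$. For either sign of $r_c$ it follows that $r_c(Ak)_c\ge-u_cv_c$. Now suppose that $A_{ac}>0$ and $A_{cb}>0$. From $m_{acb}\ge0$ we get $A_{ab}\ge A_{cb}$, and from $m_{cba}\ge0$ we get $A_{ab}\ge A_{ac}$. Hence
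\[
m_{abc}=m_{bac}=A_{ab}(A_{ac}+A_{cb})\ge2A_{ac}A_{cb}.
\]
Keeping these terms in \eqref{eq:wsum} gives $w_c\ge2u_cv_c$, which proves (ii).

For any non-negative array with $\theta_{abc}=\theta_{bac}$ we have
\[
\sum_{a,b,c}A_{ab}A_{ac}\theta_{abc}=\frac12\sum_{a,b,c}m_{abc}\theta_{abc}\ge0 .
\]
The choice $\theta_{abc}=l_al_bk_c$ gives (iii). For (iv), choose
\[
\theta_{abc}=(\xi_a+\xi_b-\xi_c)^2=\xi_a^2+2\xi_a(\xi_b-\xi_c)+(\xi_b-\xi_c)^2.
\]
The middle term contributes zero, as we see by exchanging $b$ and $c$. What remains is
\[
0\le\sum_ar_a^2\xi_a^2+2\sum_bw_b\xi_b^2-2\sum_a(A\xi)_a^2. \qquad\Box
\]

\begin{lem}\label{lem:key}
For every monotone matrix $A$ and every $y>0$,
\[
3\sum_a(y-w_a)_+^2\ \le\ 2\sum_a(y-z_a)_+^2+ny^2 .
\]
\end{lem}
{\bf Proof:} Replacing $A$ by $A/\sqrt y$, we may take $y=1$. If $z_a=0$, then $w_a=0$ and row and column $a$ vanish, by Lemma \ref{lem:basic}(i). Such an index contributes 3 to both sides and can be deleted. So we may assume that all $z_a>0$. Put
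\[
k_a=(1-w_a)_+\in[0,1],\qquad l_a=1-k_a,\qquad \sigma=Ak,\qquad \rho=Al .
\]
Then $\sigma+\rho=r$, and $1-k_a^2=l_a^2+2k_al_a=l_a^2+2k_aw_a$. We bound the sums of these two terms separately.

Let $\xi_a=\rho_a/z_a$ and $Q=\sum_a\rho_a^2/z_a$. Lemma \ref{lem:basic}(iv) gives $\|A\xi\|^2\le Q$ in the Euclidean norm, so
\[
Q=\langle\xi,Al\rangle=-\langle A\xi,l\rangle\le\sqrt Q\,\|l\|,\qquad\text{and thus}\qquad \sum_al_a^2\ge Q.
\]
Next, by the definition of $w$ and Lemma \ref{lem:basic}(iii),
\[
\sum_ak_aw_a=\sum_a\sigma_ar_a=\sum_a\{\sigma_a^2+(k_a+l_a)\sigma_a\rho_a\}\ge\sum_a(\sigma_a^2+k_a\sigma_a\rho_a).
\]
Together these bounds give
\[
n-\sum_ak_a^2\ge\sum_aq_a,\qquad\text{where}\quad q_a=2\sigma_a^2+2k_a\sigma_a\rho_a+\frac{\rho_a^2}{z_a}.
\]
It is therefore enough to prove, for each $a$, that
\begin{equation}\label{eq:point}
q_a\ge2k_a^2-2(1-z_a)_+^2 .
\end{equation}

We drop the index $a$. If $k=0$, then $q\ge0$ and \eqref{eq:point} holds. Suppose that $k>0$, so that $k=1-w$. Expanding both sides verifies the identity
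\[
(1+2wz)\,q=(2-k^2z)(\sigma+\rho)^2+z\{(2-k)\sigma+(k-1/z)\rho\}^2 .
\]
Since $(\sigma+\rho)^2=r^2=2(z-w)$, we obtain
\begin{equation}\label{eq:qlow}
q\ge\frac{2(z-w)(2-k^2z)}{1+2wz}.
\end{equation}
There are three cases.

\textit{Case 1: $z\le1$.} The right-hand side of \eqref{eq:point} equals $2(z-w)(2-w-z)$. The claim follows from \eqref{eq:qlow}, because
\[
2-k^2z-(1+2wz)(2-w-z)=w\{(1-z)^2+z^2+wz\}\ge0 .
\]

\textit{Case 2: $1<z\le1/k$.} Here $2-k^2z\ge2-k=1+w$. The ratio $(z-w)/(1+2wz)$ increases with $z$, so it is at least $k/(1+2w)$. By \eqref{eq:qlow},
\[
q\ge2k\,\frac{1+w}{1+2w}\ge2k(1-w)=2k^2 .
\]

\textit{Case 3: $z>1/k$.} We substitute $\rho=r-\sigma$ and use Lemma \ref{lem:basic}(ii):
\begin{align*}
q&=\Big(2w+\frac1z\Big)\sigma^2+2\Big(k-\frac1z\Big)r\sigma+\frac{r^2}z\\
&\ge-\Big(k-\frac1z\Big)w+2-\frac{2w}z
=2-wk-\frac wz\ \ge\ 2-2w=2k\ \ge\ 2k^2.\qquad\Box
\end{align*}

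\subsection{Comparison with the normal distribution}
Let $\F$ be the class of functions $f\in C^6(\R)$ such that $f^{(4)}\ge0$, $f^{(6)}\ge0$, and $f,f',\dots,f^{(6)}$ grow at most exponentially. This class is preserved by translation and rescaling of the argument.

\begin{thm}\label{thm:main}
For every monotone matrix $A$ and every $f\in\F$,
\[
\E f(S_A)\le\E f\big(\sqrt{V_A}\,Z\big).
\]
\end{thm}
{\bf Proof:} We use induction on $n$. If $V_A=0$, and in particular if $n=1$, then $A=0$ and there is nothing to prove. Otherwise put $M=3V_A/2$ and
\[
h(s)=\E f\big(\sqrt{V_A-2s/3}\;Z\big),\qquad0\le s\le M.
\]
By Lemma \ref{lem:basic}(i) and \eqref{eq:drop}, we have $0\le w_a\le z_a\le M$.

Given $\pi(1)=a$, the statistic $S_A$ is distributed as $r_a+S_{A^{(a)}}$. Given $\pi(n)=a$, it is distributed as $-r_a+S_{A^{(a)}}$. Let $\varepsilon$ be an independent random sign. Averaging the two decompositions, and using the induction hypothesis and \eqref{eq:drop}, we get
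\begin{equation}\label{eq:step}
\E f(S_A)=\frac1n\sum_a\E f(\varepsilon r_a+S_{A^{(a)}})
\le\frac1n\sum_a\E f\big(\varepsilon r_a+\sqrt{V_A-2z_a/3}\;Z\big).
\end{equation}

We now use the sign of the error in three-point Gauss-Hermite quadrature: for $g\in\F$ and $r\in\R$,
\begin{equation}\label{eq:GH}
\tfrac16g(-r)+\tfrac23g(0)+\tfrac16g(r)\le\E g\big(rZ/\sqrt3\big).
\end{equation}
To see this for $r\ne0$, let $p$ be the polynomial of degree at most five that has the same values and first derivatives as $g$ at $0$ and $\pm r$. For each $x$ we have $g(x)-p(x)=g^{(6)}(\zeta)\,x^2(x^2-r^2)^2/6!\ge0$ for some $\zeta$. The two distributions in \eqref{eq:GH} have the same first five moments, so \eqref{eq:GH} holds with equality for $p$, and it follows for $g$.

Rewrite \eqref{eq:GH} as $\E g(\varepsilon r)\le3\,\E g(rZ/\sqrt3)-2g(0)$, and apply it to translates of $f$, conditionally on the normal variable in \eqref{eq:step}. Since $V_A-2z_a/3+r_a^2/3=V_A-2w_a/3$, the result is
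\[
\E f(S_A)\le h(0)+\frac1n\Lambda(h),\qquad\text{where}\quad
\Lambda(h)=\sum_a\{3h(w_a)-2h(z_a)-h(0)\}.
\]

It remains to show that $\Lambda(h)\le0$. By the heat equation, $h\in C^3[0,M]$ and
\[
h^{(j)}(s)=(-1/3)^j\,\E f^{(2j)}\big(\sqrt{V_A-2s/3}\;Z\big),\qquad j\le3.
\]
Thus $h''\ge0$ and $h'''\le0$. Taylor's formula at $M$ reads, for $0\le s\le M$,
\[
h(s)=h(M)+h'(M)(s-M)+\frac{h''(M)}2(M-s)_+^2+\frac12\int_0^M\{-h'''(y)\}\,(y-s)_+^2\,dy .
\]
The linear functional $\Lambda$ vanishes on affine functions, by \eqref{eq:balance}. It is non-positive on each function $s\mapsto(y-s)_+^2$, by Lemma \ref{lem:key}. Hence $\Lambda(h)\le0$. $\quad\Box$

\medskip
Taking $f(x)=\pm x$ and $f(x)=\pm x^2$ recovers the known facts that $S_A$ has mean zero and variance exactly $V_A$. The variance of the dominating normal distribution therefore cannot be lowered.

\subsection{Tails of $T$}
We state the statistical consequence in a form that includes the Seasonal and Regional Kendall tests. These combine several series by adding their values of $S$ and their values of $V$ before forming $T$.

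\begin{thm}\label{thm:tail}
Consider one or more independent series, each of them exchangeable. In each series use a monotone score, which may depend on the observed values of that series but not on their order. Then $T$ is symmetric about zero, and
\[
\E e^{\lambda T}\le e^{\lambda^2/2}\quad(\lambda\in\R),\qquad \E T^{2j}\le\E Z^{2j}\quad(j=1,2,\dots).
\]
Moreover, for every real $x$,
\begin{equation}\label{eq:tail}
\P(T\ge x)\ \le\ \inf_{t<x}\frac{\E(Z-t)_+^5}{(x-t)^5}\ \le\ c_5\,\Pb(x).
\end{equation}
All of this also holds conditionally on the unordered values of each series.
\end{thm}
{\bf Proof:} It is enough to prove the conditional statements. Let $A$ be block diagonal, with the score matrix of each series as a block. This matrix is monotone. A uniform permutation of all indices induces independent uniform orders on the blocks, so $T$ is distributed as $S_A/\sqrt{V_A}$. Reversing the order changes the sign of $S_A$, which gives the symmetry.

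For convex $f\in\F$ we have $\E f(T)\le\E f(Z)$. This follows from Theorem \ref{thm:main} if $V_A>0$, and from Jensen's inequality if $V_A=0$. It applies to exponentials and to even powers. It also applies to $f(s)=\E(s+\eta Z-t)_+^5$ for $\eta>0$, and letting $\eta\to0$ gives $\E(T-t)_+^5\le\E(Z-t)_+^5$. Markov's inequality now yields the first inequality in \eqref{eq:tail}.

The second inequality is due to Pinelis \citep[see][Theorem 1.2]{pin06}, and we recall the argument. As $\Pb$ is log-concave, $\Pb(s)\le\Pb(x)e^{-\mu(s-x)}$ for all $s$, where $\mu=\varphi(x)/\Pb(x)$. Therefore
\[
\E(Z-t)_+^5=\int_t^\infty5(s-t)^4\,\Pb(s)\,ds\le\Pb(x)\,e^{\mu(x-t)}\,\frac{5!}{\mu^5},
\]
and we choose $t=x-5/\mu$. $\quad\Box$

\medskip
So the exact permutation $p$-value, one- or two-sided, is at most $5.70$ times the normal one. The continuity correction of \citet{ncj} only increases the two-sided normal $p$-value, so the guarantee covers it as well. Some factor is unavoidable in \eqref{eq:tail}: two untied observations give $\P(T\ge1)=1/2>3.15\,\Pb(1)$.

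At conventional levels the middle term of \eqref{eq:tail} is somewhat sharper. We have
\[
\E(Z-t)_+^5=(t^4+9t^2+8)\varphi(t)-(t^5+10t^3+15t)\Pb(t),
\]
which is $0.9213\ldots$ at $t=1/2$. This gives $\P(|T|\ge2.575)<0.048$, so a two-sided test at the nominal $1\%$ level is always valid at the $5\%$ level. Far in the tail the guarantee costs little. At the two-sided level $10^{-6}$ it moves the critical value from $4.89$ to $5.23$.

\subsection{Intransitive comparisons}
Under the $LRD$ rule the relation ``is tied with'' is intransitive, but the relation ``is relevantly smaller than'' is transitive. Other natural rules lack the second property. One example compares wind directions by the shorter arc between them. Another consults a second variable whenever the first is tied \citep{tversky}. The next result shows that transitivity is exactly what is needed.

\begin{thm}\label{thm:iff}
Let $\psi$ be a score with values in $\{-1,0,1\}$, and let $T$ be given by \eqref{eq:T}. The following are equivalent.
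\begin{enumerate}
\item[(a)] The relation $\psi(x,x')=1$ is transitive.
\item[(b)] $\P(T\ge x)\le c_5\Pb(x)$ for all $x\ge0$, all $n$ and all iid samples.
\item[(c)] For some finite $C$, $\P(T\ge x)\le Ce^{-x^2/2}$ for all $x\ge0$, all $n$ and all iid samples.
\end{enumerate}
\end{thm}
{\bf Proof:} Under (a) the score comes from a strict partial order, so Theorem \ref{thm:tail} gives (b). Clearly (b) implies (c). Suppose that (a) fails. Then there are three distinct points with $\psi(\alpha,\beta)=\psi(\beta,\gamma)=1$ and $\psi(\alpha,\gamma)\in\{-1,0\}$.

If $\psi(\alpha,\gamma)=-1$, take $n=3N$ and the uniform distribution on these points. With probability $27^{-N}$ the series consists of $N$ copies of $\alpha$, then $N$ of $\beta$, then $N$ of $\gamma$. In that case all row sums vanish and $S=V=N^2$. Thus $\P(T\ge N)\ge27^{-N}$, which contradicts (c) for large $N$.

If $\psi(\alpha,\gamma)=0$, take $n=2N+1$ and give $\alpha,\beta,\gamma$ the probabilities $N/n$, $1/n$, $N/n$. The series consisting of $N$ copies of $\alpha$, then one $\beta$, then $N$ copies of $\gamma$ has $S=2N$ and $V=4N/3$. Thus
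\[
\P\big(T\ge\sqrt{3N}\big)\ge\frac1n\Big(\frac Nn\Big)^{2N}\ge\frac{4^{-N}}{en}.
\]
Since $e^{3/2}>4$, this again contradicts (c) for large $N$. $\quad\Box$

\section{Choosing $d$ from the data}
Theorem \ref{thm:tail} allows any $d$ computed from the unordered sample, such as a multiple of its standard deviation. It does not allow an analyst to try all values of $d$ and report the most significant one. For a single real-valued series, the statistic reported in that case is
\[
T^*=\max_{d\ge0}|T_d| .
\]
Up to $\binom n2$ different tests are involved, so a Bonferroni correction would multiply the $p$-value by a factor of order $n^2$. We show that the dependence on $n$ is only logarithmic. The behavior is familiar from standardized partial sums \citep{de} and from maximally selected cut points \citep{ms}. The proof is a standard blocking and chaining argument, in which Theorem \ref{thm:tail} supplies the exact exponent at every $d$.

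\begin{thm}\label{thm:max}
There is an absolute constant $C$ such that, under $H_0$, for all $n\ge2$ and $x\ge1$,
\begin{equation}\label{eq:max}
\P(T^*\ge x)\le C\,x^4\,\Pb(x)\log n .
\end{equation}
In particular, for every $\epsilon>0$, $\P\big(T^*\ge(1+\epsilon)\sqrt{2\log\log n}\big)\to0$ uniformly over $H_0$. If the observations are iid and uniform on an interval, then $T^*/\sqrt{2\log\log n}\to1$ in probability.
\end{thm}
{\bf Proof:} Fix the observed values, and generate their order by independent arrival times $U_1,\dots,U_n$, uniform on $[0,1]$. If $A$ is the score matrix at level $d$, then
\[
S_d=\sum_{a<b}A_{ab}\,\sign(U_b-U_a).
\]

\textit{A formula for the variance.} Let $G_d$ be the graph whose edges are the untied pairs. Let $N_2(d)$ be its number of edges, and $N_3(d)$ the number of triples of vertices that span at least two edges. For distinct $a,b,c$, transitivity shows that $A_{ab}A_{ac}+A_{ba}A_{bc}+A_{ca}A_{cb}$ equals 1 for these triples and 0 for all others. Hence $\sum_ar_a^2=2N_2(d)+2N_3(d)$, and
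\begin{equation}\label{eq:count}
V_d=N_2(d)+\tfrac23N_3(d).
\end{equation}
So $V_d$ is non-increasing in $d$, its value determines $G_d$, and its non-zero values lie in $[1,n^3]$.

\textit{Increments.} Let $d'<d$, and let $\delta_a$ be the number of edges at $a$ that belong to $G_{d'}$ but not to $G_d$. Two such edges with a common vertex lie in a triple that is counted by $N_3(d')$ but not by $N_3(d)$. A triple contains at most three pairs of edges. Therefore
\[
\sum_a\delta_a^2\le2\{N_2(d')-N_2(d)\}+6\{N_3(d')-N_3(d)\}\le9(V_{d'}-V_d).
\]
Changing $U_a$ changes the centered variable $S_{d'}-S_d$ by at most $2\delta_a$. The bounded differences inequality \citep{mcd} gives
\[
\P(|S_{d'}-S_d|\ge s)\le2\exp\Big(-\frac{s^2}{18(V_{d'}-V_d)}\Big),\qquad s>0.
\]
The process thus has sub-Gaussian increments for the metric $|V_{d'}-V_d|^{1/2}$. For such a process, Dudley's inequality \citep[Theorem 8.1.6]{versh} states that, with probability at least $1-2e^{-x^2}$, the oscillation over an index set is at most an absolute constant times the sum of its entropy integral and $x$ times its diameter. If $V_d$ is restricted to an interval $I$ of length $L$, the entropy integral and the diameter are both $O(\sqrt L)$. So there is an absolute constant $K\ge1$ with
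\begin{equation}\label{eq:osc}
\P\Big(\max_{V_d,V_{d'}\in I}|S_{d'}-S_d|>Kx\sqrt L\Big)\le2e^{-x^2},\qquad x\ge1.
\end{equation}

\textit{Upper bound.} Put $\eta=1/(K^2x^4)\le1$. Group the levels with $V_d>0$ according to the interval $[(1+\eta)^i,(1+\eta)^{i+1})$ that contains $V_d$. The number of groups is at most
\[
1+\frac{3\log n}{\log(1+\eta)}\le8K^2x^4\log n.
\]
In a given group, let $d_0$ have the smallest variance, and apply \eqref{eq:osc} with $L=\eta V_{d_0}$. Outside an event of probability at most $2e^{-x^2}$, we get $|T_d|\le|T_{d_0}|+1/x$ throughout the group. By Theorem \ref{thm:tail},
\[
\P(T^*\ge x)\le8K^2x^4\log n\,\big\{2c_5\Pb(x-1/x)+2e^{-x^2}\big\}.
\]
For $x\ge1$ both terms in braces are at most a constant times $\Pb(x)$. This proves \eqref{eq:max}, and the second assertion follows from it.

\textit{Lower bound.} We may take the observations uniform on $[0,1]$. Put
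\[
J=\Big\lfloor\frac{\log n}{4\log\log n}\Big\rfloor,\qquad s_j=(\log n)^{-2j},\qquad d_j=1-s_j,\qquad n_j=ns_j\qquad(1\le j\le J),
\]
so that $n_j\ge\sqrt n$. Consider the intervals $[0,s_j)$ and $[0,s_j/2)$ and their mirror images at 1. By Chebyshev's inequality, with probability tending to one, each of them contains between half and twice its expected number of observations. We fix observed values with this property. The estimates below are uniform over such values and over $j$.

Let $B_j$ be the set of observations at distance less than $s_j$ from 0 or 1, so $|B_j|\le4n_j$. All edges of $G_{d_j}$ lie within $B_j$. Hence $N_2(d_j)\le8n_j^2$, and the row sums satisfy $|r_a(d_j)|\le4n_j$. The graph $G_{d_j}$ contains a complete bipartite graph with at least $n_j/4$ vertices on each side. By \eqref{eq:count}, $V_{d_j}$ is therefore at least a constant times $n_j^3$. For $j<J$ define
\[
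Y_j=V_{d_j}^{-1/2}\sum_{a\in B_j\setminus B_{j+1}}r_a(d_j)\,(1-2U_a).
\]
These variables are independent, since they involve disjoint sets of arrival times. Also $\E(S_d\mid U_a)=r_a(d)(1-2U_a)$, so $Y_j$ is an orthogonal projection of $T_{d_j}$, and
\[
\E(T_{d_j}-Y_j)^2=1-\Var(Y_j)=\frac{N_2(d_j)+\sum_{a\in B_{j+1}}r_a(d_j)^2}{3V_{d_j}}=O\big((\log n)^{-2}\big).
\]
Summing over $j$ shows that $\max_j|T_{d_j}-Y_j|\to0$ in probability.

The Lyapunov ratio of $Y_j$ is $O(n_j^{-1/2})=O(n^{-1/4})$. Fix $0<\theta<1$ and put $x=\sqrt{2\theta\log\log n}$. The Berry-Esseen theorem gives
\[
\P(Y_j\ge x)\ge\Pb\big((1+o(1))x\big)-O(n^{-1/4})=(\log n)^{-\theta+o(1)} .
\]
Since $J=(\log n)^{1-o(1)}$, independence yields $\P(\max_jY_j<x)\to0$. As $\theta$ can be taken arbitrarily close to 1, the proof is complete. $\quad\Box$

\section{Application}
\citet{ncj} apply the Regional version of their test to platelet donations in 19 countries over the years 2001--2005. Each series has only five observations, and in two of their analyses the $LRD$ is a percentage of the country's own mean. The mean does not depend on the order of the observations. Theorem \ref{thm:tail} therefore covers each of their analyses, under the null hypothesis that the countries are independent and the years are exchangeable within each country.

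Table \ref{tab} is computed from their reported values of $S$ and $V$. For the last three choices of $LRD$, significance at the $5\%$ level follows from these two numbers alone, with no appeal to approximate normality. For the first two choices the bound in the table is inconclusive. Each row refers to one rule for the $LRD$ fixed in advance, and makes no allowance for selecting among the rows.

\begin{table}[h]
\centering
\caption{Two-sided $p$-values for the platelet data, without continuity correction. The last column, rounded upward, bounds the exact permutation $p$-value.}\label{tab}
\medskip
\begin{tabular}{lccccc}
\hline
$LRD$ & $S$ & $V$ & $T$ & $2\Pb(T)$ & $2c_5\Pb(T)$\\
\hline
0 & 41 & 315.67 & 2.31 & 0.0210 & 0.120\\
0.05 & 45 & 295.67 & 2.62 & 0.0089 & 0.051\\
0.20 & 41 & 223.67 & 2.74 & 0.0061 & 0.035\\
5\% of country mean & 49 & 239.67 & 3.17 & 0.0016 & 0.009\\
10\% of country mean & 41 & 175.00 & 3.10 & 0.0019 & 0.012\\
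\hline
\end{tabular}
\end{table}

\section{Discussion}
Partial ties can make the null distribution of the Mann-Kendall statistic far from normal, but they cannot make its tail more than $5.70$ times as heavy. The reason is the transitivity of relevant differences. The same guarantee therefore holds for observations with unequal error margins, for censored observations and for vectors, provided that the recorded objects, including their margins or detection limits, are exchangeable. Serial correlation, or a precision that changes systematically with time, falls outside this hypothesis.

The guarantee is an upper bound. With very few untied pairs the normal $p$-value may be much too large, so monitoring the effective sample size remains useful for the sake of power. When the permutation distribution can be computed or simulated accurately, it gives a sharper answer. The bound is most useful when only $S$ and $V$ are reported, when the level is too small for simulation, or when a statement uniform in $d$ is needed, as in Section 3.

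We have not determined the best constant in \eqref{eq:tail}, which lies between $3.15$ and $5.70$. If the condition $f^{(6)}\ge0$ could be removed from Theorem \ref{thm:main}, as it can for sums of random signs, third powers could replace fifth powers and the constant would drop to $2e^3/9$. We have also made no attempt to optimize the factor $Cx^4$ in \eqref{eq:max}. Finally, all null rejection rates tabulated by \citet{ncj} are below the nominal $5\%$. Whether the continuity-corrected test is conservative at that level for every pattern of partial ties remains open.

\end{document}
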